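# Why Is the Expected Gradient Self Outer-Product Nearly Diagonal? A Short Proof through Gaussian Matrix Chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** At initialization, Muon's preconditioner is determined by $GG^\top$, where $G$ is the gradient of a weight matrix. Deng, Goyal, Pang, Yu and Yang computed $\mathbb E[GG^\top]$ for symmetric matrix factorization, deep linear networks, two-layer ReLU networks and linear attention, and found the rates at which its diagonal dominates. We give a short, self-contained proof of all four results, exact constants included. The main observation is that, given the tokens, linear attention is a four-layer linear network with fixed matrices between its layers. Two combinations of fourth moments are multiplicative along any such chain. One product formula then covers every layer of a deep linear network and all four attention weights, and one inequality gives their rates.

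## 1 Introduction

Muon (Jordan et al., 2024) moves each weight matrix along the polar factor of its momentum. In idealized form,

$$V_t=\beta V_{t-1}+(1-\beta)G_t,\qquad W_{t+1}=W_t-\eta_t(V_tV_t^\top)^{-1/2}V_t,\qquad V_0=G_0 .$$

When $V_tV_t^\top$ is diagonal, the preconditioner treats the rows separately, in agreement with the block structure of neural-network Hessians (Dong et al., 2025). Deng et al. (2026a) observed a dominant diagonal in language models. Deng et al. (2026b) then proved it in expectation at a Gaussian initialization. Their main result consists of four theorems, one for each model.

**Attention versus deep linear networks.** The original proof uses thirty distinct lemmas. For deep linear networks it derives two pairs of coupled recursions and bounds their solutions by induction. For attention it starts afresh, and evaluates and estimates the query, key, value and output gradients separately.

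> **Question.** Can one computation produce all of these constants and rates?

It can, and it needs only the fourth moments of $AWB$ for a single Gaussian matrix $W$. We make two contributions.

1. **One formula for deep linear networks and attention.** Both theorems follow by substitution into Lemmas 2 and 3. The depth recursions become products, and the four attention weights become four places to cut the same product.
2. **Short proofs for the other two models.** Matrix factorization uses the same trace moments that average over the attention tokens (Lemma 1). The ReLU theorem follows from sign symmetry and one planar integral (Lemma 4), which also improve its error term from $O(d_2\sqrt{d_0})$ to $d_2/6$.

These four lemmas are all that we use, and each is proved in full.

## 2 Related Work

**Gradient self outer-products.** Theorems 1–4 are due to Deng et al. (2026b), whose proof is the only earlier one we know. We keep their use of symmetry to show that an expectation is scalar, and their conditioning on the layers before and after a given weight. What we add is the reduction of attention to a linear chain and the evaluation of all chain gradients at once. Regrouping the matrix products in linear attention is familiar as a computational device (Katharopoulos et al., 2020).

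**Gaussian moment identities.** The individual identities below are known. The two-factor moments (11) are standard in randomized linear algebra (Tropp and Webber, 2023; see also Chen et al., 2026, Eq. 23), and Li and Woodruff (2021) use the Schatten 4-norm to study Gaussian products. Our $Z_\pm$ are the zonal polynomials of degree two. Their multiplicativity is an instance of the eigenfunction property of zonal polynomials (Takemura, 1984; Jiu and Koutschan, 2020, §2.1), though none of that theory is needed here.

Lemma 1 consists of cases of a recursion studied by Pielaszkiewicz et al. (2017) and Deitmar (2023, Theorem 3.2). Deng et al. (2026b) derive it by integration by parts, and our proof is a coordinate-free form of theirs. Lemma 4 is Theorem 1 of Tian (2017), and is the gradient of the kernel of Cho and Saul (2009).

## 3 Preliminaries

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product. A random matrix or vector is *standard* if its entries are i.i.d. $\mathcal N(0,1)$. For a matrix $M$, put

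$$p(M)=\|M\|^4,\qquad q(M)=\|M^\top M\|^2,\qquad Z_+=p+2q,\qquad Z_-=p-q .$$

These depend only on the nonzero singular values of $M$. For a list of matrices, define

$$\Lambda(D_0,\dots,D_r)=\frac13\Big(\prod_{j=0}^rZ_+(D_j)-\prod_{j=0}^rZ_-(D_j)\Big).\tag{1}$$

An integer argument $d$ stands for $I_d$, for which $(p,q)=(d^2,d)$, $Z_+=d(d+2)$ and $Z_-=d(d-1)$.

Two elementary facts will recur. A standard $W$ has $\mathbb EW=0$ and $\mathbb E[WMW^\top]=\operatorname{tr}(M)I$. Hence, for fixed $A,B,R$,

$$\mathbb E\big[(AWB-R)(AWB-R)^\top\big]=\|B\|^2AA^\top+RR^\top .\tag{2}$$

Next, suppose that a random $d\times d$ matrix $S$ has the same law as $OSO^\top$ for every orthogonal $O$. Taking sign changes and permutations for $O$ gives

$$\mathbb ES=\tfrac1d\,\mathbb E[\operatorname{tr}S]\,I_d .\tag{3}$$

### 3.1 Setup

In each model, $G_\bullet$ is the gradient of the loss $\mathcal L$ with respect to $W_\bullet$.

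**Symmetric matrix factorization.** Here $W\in\mathbb R^{d\times k}$, the target $M^\star$ is symmetric positive semidefinite, and $\mathcal L=\frac14\|WW^\top-M^\star\|^2$. Thus $G=(S-M^\star)W$ with $S=WW^\top$.

**Deep linear network.** Here $W_i\in\mathbb R^{d_i\times d_{i-1}}$ for $1\le i\le L$, and $\mathcal L=\frac12\mathbb E_x\|W_L\cdots W_1x-\Phi x\|^2$.

**Two-layer ReLU network.** Here $W_1\in\mathbb R^{d_1\times d_0}$, $W_2\in\mathbb R^{d_2\times d_1}$ and $\mathcal L=\frac12\mathbb E_x\|W_2\sigma(W_1x)-\Phi x\|^2$, where $\sigma(z)=\max(z,0)$ and $\sigma'(z)=\mathbf 1[z>0]$.

**Single-layer linear attention.** The tokens form $X\in\mathbb R^{T\times d_0}$. The weights are $W_Q,W_K\in\mathbb R^{d_k\times d_0}$, $W_V\in\mathbb R^{d_v\times d_0}$ and $W_O\in\mathbb R^{d_2\times d_v}$, and

$$f(X)=d_k^{-1/2}XW_Q^\top W_KX^\top XW_V^\top W_O^\top,\qquad \mathcal L=\tfrac12\|f(X)-X\Phi^\top\|^2 .$$

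We put $C=X^\top X$ and $c_j=\operatorname{tr}C^j$.

### 3.2 Assumptions

**Assumption 1.** The weights, the input $x$ and the token matrix $X$ are independent and standard. The targets $M^\star$ and $\Phi$ are deterministic.

The asymptotic regimes are those of Deng et al. (2026b). The following quantities are held fixed, and constants in $\Theta(\cdot)$ may depend on them:

- $d$ and $M^\star$ for factorization, where $k\to\infty$;
- $L,d_0,d_L$ and $\Phi$ for deep linear networks;
- $d_0,d_2$ and $\Phi$ for ReLU networks;
- $T$ and an upper bound on $\|\Phi\|$ for attention.

A rate for a target-dependent off-diagonal entry refers to a position where $M^\star$ or $\Phi\Phi^\top$ has a fixed nonzero value.

## 4 Main Results

Assumption 1 is in force throughout. The proofs are in Appendices A–D.

### 4.1 Symmetric matrix factorization

**Theorem 1.** *Let $\alpha_2=k(k+d+1)$ and $\alpha_3=k^3+3(d+1)k^2+(d^2+3d+4)k$. Then $\mathbb ES^2=\alpha_2I_d$, $\mathbb ES^3=\alpha_3I_d$, and*

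$$\mathbb E[GG^\top]=\alpha_3I_d-2\alpha_2M^\star+k(M^\star)^2 .$$

*The diagonal entries are $\Theta(k^3)$, and the off-diagonal entries with $M^\star_{ij}\ne0$ have magnitude $\Theta(k^2)$.*

### 4.2 Deep linear network

**Theorem 2.** *Let $V_i=\Lambda(d_0,\dots,d_{i-1})$, $s_i=\Lambda(d_i,\dots,d_L)/d_i$ and $\tau=d_1\cdots d_{L-1}$. Then*

$$\mathbb E[G_iG_i^\top]=\Big(V_is_i+\frac{\tau}{d_i}\|\Phi\|^2\Big)I_{d_i}\quad(i<L),\qquad \mathbb E[G_LG_L^\top]=V_Ls_LI_{d_L}+\tau\,\Phi\Phi^\top .$$

*Moreover, $V_is_i=\Theta(\tau^2/d_i)$ for $i<L$, and $V_Ls_L=\Theta(\tau^2)$.*

The original statement defines $V_i$ and $s_i$ recursively. Remark 1 checks that these products solve its recursions.

### 4.3 Two-layer ReLU network

Let $\theta$ be the angle between independent standard vectors $u,v\in\mathbb R^{d_0}$, and put

$$\kappa_1=\frac{\mathbb E[\sin^2\theta+(\pi-\theta)^2+2(\pi-\theta)\sin\theta\cos\theta]}{4\pi^2},\qquad \kappa_2=\frac{\mathbb E[(\pi-\theta)\sin\theta]}{2\pi^2}.$$

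**Theorem 3.** *Let $H=\mathbb E_x[\sigma(W_1x)\sigma(W_1x)^\top]$ and $\alpha=\mathbb E\operatorname{tr}H^2$. Then*

$$\mathbb E[G_2G_2^\top]=\alpha I_{d_2}+\tfrac{d_1}4\Phi\Phi^\top,\qquad\alpha=\Theta(d_1^2).$$

*Every diagonal entry of $\mathbb E[G_1G_1^\top]$ equals*

$$\tfrac14d_0d_2^2+d_0d_2\big[(d_1-1)\kappa_1+\tfrac12\big]+\tfrac14\|\Phi\|^2=\Theta(d_1).$$

*Its off-diagonal entries share one positive value, which is independent of $d_1$ and lies within $d_2/6$ of $d_0d_2\kappa_2$. As $d_0\to\infty$, $\kappa_1\to\frac1{4\pi^2}+\frac1{16}$ and $\kappa_2\to\frac1{4\pi}$.*

In particular, the off-diagonal entries for $G_1$ are $\Theta(1)$ for every fixed $d_0\ge1$.

### 4.4 Single-layer linear attention

**Theorem 4.** *We have*

$$\mathbb E[G_QG_Q^\top]=c_QI_{d_k},\qquad \mathbb E[G_KG_K^\top]=c_KI_{d_k},\qquad \mathbb E[G_VG_V^\top]=c_VI_{d_v},$$

$$\mathbb E[G_OG_O^\top]=\bar\alpha_OI_{d_2}+d_v\gamma\,\Phi\Phi^\top,$$

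*where*

$$\gamma=\tfrac1{d_0}\mathbb E[c_2^2]=T\big[(Td_0+8)(T+d_0)^2+2(Td_0+10)(T+d_0)+5(Td_0+4)\big]$$

*and*

$$\begin{aligned}
d_kc_Q&=d_k^{-2}\,\mathbb E\big[\Lambda(X)\,\Lambda(d_k,C,d_v,d_2)\big]+d_v\gamma\|\Phi\|^2,\\
d_kc_K&=d_k^{-2}\,\mathbb E\big[\Lambda(X,d_k)\,\Lambda(C,d_v,d_2)\big]+d_v\gamma\|\Phi\|^2,\\
d_vc_V&=d_k^{-2}\,\mathbb E\big[\Lambda(X,d_k,C)\,\Lambda(d_v,d_2)\big]+d_v\gamma\|\Phi\|^2,\\
\bar\alpha_O&=d_k^{-2}\,\mathbb E\big[\Lambda(X,d_k,C,d_v)\big].
\end{aligned}\tag{4}$$

*These four constants are explicit polynomials with positive coefficients in $T,d_0,d_v,d_2,1/d_k$ and $\|\Phi\|^2$ (Appendix D). They satisfy*

$$c_Q,\ c_K=\Theta(d_2^2d_v^2d_0^6/d_k),\qquad c_V=\Theta\big(d_2(d_2+d_v)d_0^6\big),\qquad\bar\alpha_O=\Theta(d_v^2d_0^6).$$

### 4.5 Summary and proof sketch

| Weight | Diagonal | Off-diagonal | Lemmas used |
|---|---|---|---|
| Factorization | $k^3$ | $k^2$ | 1 |
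| Deep linear, $i<L$ | $\tau^2/d_i$ | $0$ | 2, 3 |
| Deep linear, $i=L$ | $\tau^2$ | $\tau$ | 2, 3 |
| ReLU, $W_1$ | $d_1$ | $1$ | 4 |
| ReLU, $W_2$ | $d_1^2$ | $d_1$ | none |
| Attention, $W_Q,W_K$ | $d_2^2d_v^2d_0^6/d_k$ | $0$ | 1–3 |
| Attention, $W_V$ | $d_2(d_2+d_v)d_0^6$ | $0$ | 1–3 |
| Attention, $W_O$ | $d_v^2d_0^6$ | $d_vd_0^3$ | 1–3 |

*Table 1: Orders of the entries of $\mathbb E[GG^\top]$, and the lemmas behind each row.*

Suppose that a model's output is $AWB$, with $W$ independent of $A$ and $B$. Averaged over $W$, the target-free part of $\|G\|^2$ is $q(A)q(B)$. The quantity $q$ does not factor across a Gaussian layer, which is the source of the original recursions. However, $q=(Z_+-Z_-)/3$, and both $Z_+$ and $Z_-$ do factor. This gives (1). Expanding (1) leaves only positive terms, and the rate is that of the largest one.

## 5 Conclusion and Limitations

**Conclusion.** The theorems for deep linear networks and linear attention are two cases of one identity for Gaussian chains. With a trace recursion and a planar integral, this recovers all four theorems of Deng et al. (2026b).

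**Limitations.** Like the original statements, these concern expectations at initialization. They make no claim about a single draw of $GG^\top$ or about training. The trace recursion of the original proof is still needed to write out the coefficients in Theorem 4.

## References

- T. Chen, D. Halikias, C. Musco and D. Persson (2026). Hutch#: Optimal non-adaptive Frobenius norm estimation. arXiv:2609.28472.
- Y. Cho and L. Saul (2009). Kernel methods for deep learning. *NeurIPS*.
- B. Deitmar (2023). A recursion formula for mixed trace moments of isotropic Wishart matrices and the Gaussian unitary/orthogonal ensembles. arXiv:2311.04003.
- S. Deng, Z. Ouyang, T. Pang, Z. Liu, R. Jin, S. Yu and Y. Yang (2026a). RMNP: Row-momentum normalized preconditioning for scalable matrix-based optimization. arXiv:2603.20527.
- S. Deng, G. Goyal, T. Pang, S. Yu and Y. Yang (2026b). How does orthogonalization adapt to the neural network Hessian structure? A gradient self outer-product analysis at initialization. arXiv:2610.28975.
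- Z. Dong, Y. Zhang, J. Yao and R. Sun (2025). Towards quantifying the Hessian structure of neural networks. arXiv:2505.02809.
- L. Jiu and C. Koutschan (2020). Calculation and properties of zonal polynomials. arXiv:2001.11599.
- K. Jordan et al. (2024). Muon: An optimizer for hidden layers in neural networks. Blog post.
- A. Katharopoulos, A. Vyas, N. Pappas and F. Fleuret (2020). Transformers are RNNs: Fast autoregressive transformers with linear attention. *ICML*.
- Y. Li and D. Woodruff (2021). The product of Gaussian matrices is close to Gaussian. arXiv:2108.09887.
- J. Pielaszkiewicz, D. von Rosen and M. Singull (2017). On $\mathbb E[\prod_i\operatorname{Tr}\{W^{m_i}\}]$, where $W\sim\mathcal W_p(I,n)$. *Communications in Statistics – Theory and Methods*.
- A. Takemura (1984). *Zonal Polynomials*. IMS Lecture Notes.
- Y. Tian (2017). An analytical formula of population gradient for two-layered ReLU network and its applications in convergence and critical point analysis. arXiv:1703.00560.
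- J. Tropp and R. Webber (2023). Randomized algorithms for low-rank matrix approximation: Design, analysis, and applications. arXiv:2306.12418.

## Appendix A. Symmetric Matrix Factorization

### A.1 Preliminary lemma

Let $X$ be a standard $T\times d$ matrix, with $C=X^\top X$ and $c_j=\operatorname{tr}C^j$. Put $n=Td$ and $s=T+d$. For a list $\lambda$ of positive integers with sum $|\lambda|$, write $m_\lambda=\mathbb E\prod_ic_{\lambda_i}$. For example, $m_{1,2}=\mathbb E[c_1c_2]$ and $m_\emptyset=1$.

**Lemma 1 (Trace moments).** *For every list $\lambda$ and all $k,l\ge1$,*

$$\begin{aligned}
m_{1,\lambda}&=(n+2|\lambda|)\,m_\lambda,& m_{k+1}&=(s+k)m_k+\sum_{j=1}^{k-1}m_{j,k-j},\\
m_{2,l}&=(s+1)m_{1,l}+2l\,m_{l+1},\qquad& m_{2,2,2}&=(s+1)m_{1,2,2}+8m_{2,3}.
\end{aligned}\tag{5}$$

*In particular,*

$$\begin{gathered}m_1=n,\qquad m_2=n(s+1),\qquad m_3=n(s^2+3s+n+4),\\ m_{2,2}=n\big[(n+8)s^2+2(n+10)s+5(n+4)\big].\end{gathered}\tag{6}$$

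**Proof.** For $k\ge0$, the vector field $U(X)=XC^k$ satisfies $\langle X,U\rangle=c_{k+1}$. Gaussian integration by parts gives, for any polynomial $g(X)$,

$$\mathbb E[c_{k+1}g]=\mathbb E\big[g\operatorname{div}U+\langle U,\nabla g\rangle\big].\tag{7}$$

Since $\nabla c_l=2lXC^{l-1}$, we have $\langle U,\nabla c_l\rangle=2l\,c_{k+l}$. The divergence of $U$ is the trace of its differential,

$$\Delta\longmapsto\sum_{j=0}^k(XX^\top)^j\,\Delta\,C^{k-j}+\sum_{j=0}^{k-1}XC^j\,\Delta^\top XC^{k-1-j}.$$

The maps $\Delta\mapsto A\Delta B$ and $\Delta\mapsto A\Delta^\top B$ have traces $\operatorname{tr}A\operatorname{tr}B$ and $\langle A,B\rangle$. Hence $\operatorname{div}U=n$ for $k=0$, and $\operatorname{div}U=(s+k)c_k+\sum_{j=1}^{k-1}c_jc_{k-j}$ for $k\ge1$.

The four identities (5) are (7) with $(k,g)=(0,\prod_ic_{\lambda_i})$, $(k,1)$, $(1,c_l)$ and $(1,c_2^2)$. They give $m_1$ and $m_2$ at once, then $m_3=(s+2)m_2+n(n+2)$ and $m_{2,2}=(s+1)(n+4)m_2+4m_3$. Expanding yields (6). ∎

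### A.2 Proof of Theorem 1

Take $X=W^\top$, so that $C=S$, $n=kd$ and $s=k+d$. By (3), $\mathbb ES^j=(m_j/d)I_d$. By (6), these scalars are $k,\alpha_2,\alpha_3$ for $j=1,2,3$. Now take expectations in

$$GG^\top=(S-M^\star)S(S-M^\star)=S^3-S^2M^\star-M^\star S^2+M^\star SM^\star .$$

The rates are the leading powers of $k$ in the result. ∎

## Appendix B. Deep Linear Networks

### B.1 Setup

A *Gaussian chain* is a product

$$M=D_LW_LD_{L-1}\cdots D_1W_1D_0,\tag{8}$$

where the $D_j$ are fixed nonzero matrices and the $W_j$ are independent standard matrices of compatible sizes. For $L=0$ it is just $D_0$. Put $\rho(D)=q(D)/p(D)$. Then $\rho(I_d)=1/d$ and $\rho(D)\le1$. Cauchy–Schwarz applied to the squared singular values gives $\rho(D)\ge1/\operatorname{rank}D$.

### B.2 Preliminary lemmas

**Lemma 2 (Fourth moment of a chain).** *The chain (8) satisfies $\mathbb E\,q(M)=\Lambda(D_0,\dots,D_L)$. Moreover,*

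$$\Lambda(D_0,\dots,D_L)=\sum_{\emptyset\ne J\subseteq\{0,\dots,L\}}\frac{2^{|J|}-(-1)^{|J|}}3\prod_{j\in J}q(D_j)\prod_{j\notin J}p(D_j),\tag{9}$$

$$1\le\frac{\Lambda(D_0,\dots,D_L)}{\max_j\rho(D_j)\cdot\prod_jp(D_j)}\le3^L.\tag{10}$$

**Proof.** Let $A,B$ be fixed, with squared singular values $a_i$ and $b_k$. Let $N=AWB$ with $W$ standard. By the singular value decomposition and rotation invariance, we may compute $p(N)$ and $q(N)$ as if $N$ had independent entries $N_{ik}\sim\mathcal N(0,a_ib_k)$. Therefore

$$\begin{aligned}
\mathbb E\,p(N)&=(\mathbb E\|N\|^2)^2+\operatorname{Var}\|N\|^2=p(A)p(B)+2q(A)q(B),\\
\mathbb E\,q(N)&=\sum_{i,j,k,l}\mathbb E[N_{ik}N_{il}N_{jk}N_{jl}]=\sum_{i,j,k,l}a_ia_jb_kb_l(\delta_{kl}+\delta_{ij}+\delta_{ij}\delta_{kl})\\
&=p(A)q(B)+q(A)p(B)+q(A)q(B).
\end{aligned}\tag{11}$$

Both $p+2q$ and $p-q$ now factor:

$$\mathbb E\,Z_\pm(AWB)=Z_\pm(A)\,Z_\pm(B).$$

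Averaging over one $W_j$ at a time gives $\mathbb EZ_\pm(M)=\prod_jZ_\pm(D_j)$. The first claim follows from $q=(Z_+-Z_-)/3$.

Multiplying out (1) gives (9), whose coefficients are positive and sum to $3^L$. After division by $\prod_jp(D_j)$, the monomial indexed by $J$ becomes $\prod_{j\in J}\rho(D_j)\le\max_j\rho(D_j)$. Some singleton $J$ attains this maximum and has coefficient $1$. This proves (10). ∎

**Lemma 3 (Gradients of a chain).** *In (8), let $L\ge1$ and $D_L=I$. For a fixed matrix $Y$, let $G_i$ be the gradient of $\frac12\|M-Y\|^2$ with respect to $W_i$. Put $\tau=\prod_{0<j<L}\|D_j\|^2$ and $\Psi=YD_0^\top$. Then:*

*(a) $\mathbb E[G_LG_L^\top]=\Lambda(D_0,\dots,D_{L-1})\,I+\tau\,\Psi\Psi^\top$.*

*(b) $\mathbb E\|G_i\|^2=\Lambda(D_0,\dots,D_{i-1})\,\Lambda(D_i,\dots,D_L)+\tau\|\Psi\|^2$ for $1\le i\le L$.*

*(c) If $0<i<L$ and $D_i=I$, then $\mathbb E[G_iG_i^\top]$ and $\mathbb E[G_{i+1}^\top G_{i+1}]$ are multiples of the identity.*

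**Proof.** Write $M=AW_iB$, where $A$ is the chain on $D_i,\dots,D_L$ and $B$ is the chain on $D_0,\dots,D_{i-1}$. The three factors are independent, and

$$G_i=A^\top(M-Y)B^\top=(A^\top A)\,W_i\,(BB^\top)-A^\top YB^\top .$$

By (2),

$$\mathbb E[G_iG_i^\top\mid A,B]=q(B)\,(A^\top A)^2+A^\top YB^\top BY^\top A.\tag{12}$$

Repeated use of (2) with $R=0$ also gives

$$\mathbb E[B^\top B]=\Big(\prod_{0<j<i}\|D_j\|^2\Big)D_0^\top D_0,\qquad\mathbb E[AA^\top]=\Big(\prod_{i\le j<L}\|D_j\|^2\Big)I .$$

For $i=L$ we have $A=I$, so averaging (12) with Lemma 2 proves (a). For any $i$, the trace of (12) is $q(B)q(A)+\operatorname{tr}(AA^\top YB^\top BY^\top)$, and averaging it proves (b).

For (c), let $O$ be orthogonal and replace $(W_i,W_{i+1})$ by $(OW_i,W_{i+1}O^\top)$. This preserves $M$ and the law of the weights. It sends $G_i$ to $OG_i$ and $G_{i+1}$ to $G_{i+1}O^\top$, so (3) applies. ∎

### B.3 Proof of Theorem 2

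The loss equals $\frac12\|W_L\cdots W_1-\Phi\|^2$, so Lemma 3 applies with $D_j=I_{d_j}$ and $Y=\Psi=\Phi$. Since $s_L=1$, part (a) is the formula for $i=L$. For $i<L$, part (c) shows that $\mathbb E[G_iG_i^\top]$ is scalar, and part (b) gives its trace as $d_iV_is_i+\tau\|\Phi\|^2$.

By (10), $V_is_i$ lies between $1$ and $3^{L-1}$ times

$$\frac{d_0^2\,\tau^2\,d_L^2}{d_i\,\min(d_0,\dots,d_{i-1})\,\min(d_i,\dots,d_L)} .$$

The two minima lie in $[1,d_0]$ and $[1,d_L]$, which gives the rates. ∎

### B.4 Discussion

**Remark 1 (Agreement with the recursions).** Deng et al. (2026b) define pairs $(v_i,V_i)$ from the input side and $(u_i,d_is_i)$ from the output side. These start at $(d_0^2,d_0)$ and $(d_L^2,d_L)$, and each further width $d$ updates a pair by

$$(x,y)\longmapsto\big(d^2x+2dy,\ dx+d(d+1)y\big).$$

This map multiplies $x+2y$ by $d(d+2)$ and $x-y$ by $d(d-1)$. Their $V_i$ and $s_i$ are therefore those of Theorem 2.

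## Appendix C. Two-Layer ReLU Networks

### C.1 Preliminary lemma

**Lemma 4 (A planar integral).** *Let $u,v$ be nonzero vectors with directions $\hat u,\hat v$ and angle $\theta$. Then*

$$F(u,v):=\mathbb E_x\big[\sigma'(u^\top x)\,\sigma(v^\top x)\,x\big]=\frac{\|v\|}{2\pi}\big(\sin\theta\,\hat u+(\pi-\theta)\,\hat v\big).$$

**Proof.** Choose a plane containing $u$ and $v$, adding a dummy coordinate if the dimension is one. The component of $x$ orthogonal to this plane is independent of the rest and centered, so it contributes nothing.

Identify the plane with $\mathbb C$ so that $\hat v=1$ and $\hat u=e^{\mathrm i\theta}$. The planar component of $x$ is $re^{\mathrm it}$, with $t$ uniform and independent of $r$, and $\mathbb Er^2=2$. Hence

$$F(u,v)=\frac{\|v\|}{2\pi}\int_{\theta-\pi/2}^{\pi/2}2\cos t\;e^{\mathrm it}\,dt=\frac{\|v\|}{2\pi}\int_{\theta-\pi/2}^{\pi/2}(1+e^{2\mathrm it})\,dt=\frac{\|v\|}{2\pi}\big(\pi-\theta+e^{\mathrm i\theta}\sin\theta\big).\qquad∎$$

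### C.2 Proof of Theorem 3

Let $w_a$ be the rows of $W_1$ and $z_a$ the columns of $W_2$. The symmetry $x\mapsto-x$ gives $\mathbb E_x[\sigma'(w_a^\top x)xx^\top]=\frac12I$. Applying this matrix to $w_a$ gives $\mathbb E_x[\sigma(w_a^\top x)x]=\frac12w_a$.

*The second layer.* We get $G_2=W_2H-\frac12\Phi W_1^\top$. Applying (2) to $W_2$ and then to $W_1^\top$ gives the formula for $\mathbb E[G_2G_2^\top]$. By exchangeability,

$$\alpha=d_1\,\mathbb EH_{11}^2+d_1(d_1-1)\,\mathbb EH_{12}^2 .$$

Both expectations are finite and depend only on $d_0$. They are positive because $H_{ab}>0$ whenever $\langle w_a,w_b\rangle>0$. Thus $\alpha=\Theta(d_1^2)$.

*The first layer.* Row $a$ of $G_1$ is $\mathbb E_x[\sigma'(w_a^\top x)\langle z_a,W_2\sigma(W_1x)-\Phi x\rangle x]$, that is,

$$g_a=\tfrac12\|z_a\|^2w_a+\sum_{k\ne a}\langle z_a,z_k\rangle F(w_a,w_k)-\tfrac12\Phi^\top z_a .$$

The summands are odd in each column of $W_2$ indexed by $\emptyset$, $\{a,k\}$ and $\{a\}$ respectively, and even in every other column. Two summands with different index sets have zero expected inner product, as a sign change of one column shows.

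For $a\ne c$ we have $\mathbb E\|z_a\|^4=d_2(d_2+2)$, $\mathbb E\langle z_a,z_c\rangle^2=d_2$ and $\mathbb E\langle w_a,w_c\rangle=0$. So, with $u,v$ independent and standard,

$$\begin{aligned}
\mathbb E\|g_a\|^2&=\tfrac14d_0d_2(d_2+2)+(d_1-1)d_2\,\mathbb E\|F(u,v)\|^2+\tfrac14\|\Phi\|^2,\\
\mathbb E\langle g_a,g_c\rangle&=d_2\,\mathbb E\langle F(u,v),F(v,u)\rangle .
\end{aligned}$$

The variables $\|u\|,\|v\|,\theta$ are independent. Lemma 4 thus gives $\mathbb E\|F(u,v)\|^2=d_0\kappa_1>0$, which proves the diagonal formula. With $\mu=\mathbb E\|u\|$, it also gives

$$\mathbb E\langle g_a,g_c\rangle=d_2\mu^2(\kappa_2+\varepsilon),\qquad\varepsilon=\frac{\mathbb E\big[(\sin^2\theta+(\pi-\theta)^2)\cos\theta\big]}{4\pi^2}.$$

*The error term.* The angle $\phi=\pi/2-\theta$ is symmetric about $0$, and $\mathbb E\sin^2\phi=\mathbb E\langle\hat u,\hat v\rangle^2=1/d_0$. Discard the terms that are odd in $\phi$, and use $|\phi|\le\frac\pi2|\sin\phi|$:

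$$0\le\kappa_2=\frac{\mathbb E\cos\phi}{4\pi}\le\frac1{4\pi},\qquad0<\varepsilon=\frac{\mathbb E[\phi\sin\phi]}{4\pi}\le\frac1{8d_0}.$$

Jensen's inequality gives $\mu^2\le d_0$. Hölder's inequality gives $d_0^3\le\mu^2\,\mathbb E\|u\|^4=\mu^2d_0(d_0+2)$, so $\mu^2\ge d_0-2$. The off-diagonal entry is therefore positive, and its difference from $d_0d_2\kappa_2$ lies in $[-d_2/(2\pi),\,d_2/8]$.

Finally, $\phi\to0$ in probability as $d_0\to\infty$, and bounded convergence gives the limits of $\kappa_1$ and $\kappa_2$. ∎

## Appendix D. Single-Layer Linear Attention

### D.1 Proof of Theorem 4

*Reduction to a chain.* Condition on $X$ and transpose the output:

$$f(X)^\top=I_{d_2}\;W_O\;I_{d_v}\;W_V\;\frac{C}{\sqrt{d_k}}\;W_K^\top\;I_{d_k}\;W_Q\;X^\top .$$

This is the chain (8) with

$$(W_1,\dots,W_4)=(W_Q,W_K^\top,W_V,W_O),\qquad(D_0,\dots,D_4)=\big(X^\top,I_{d_k},C/\sqrt{d_k},I_{d_v},I_{d_2}\big).$$

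The target is $Y=\Phi X^\top$, so Lemma 3 applies with $\tau=d_vc_2$ and $\Psi=\Phi C$. By (3), $\mathbb E[c_2C^2]=\gamma I_{d_0}$ with $\gamma=m_{2,2}/d_0$, and (6) with $d=d_0$ gives the stated value of $\gamma$. Hence $\mathbb E[\tau\Psi\Psi^\top]=d_v\gamma\,\Phi\Phi^\top$.

Average Lemma 3 over $X$. Part (a) gives $\mathbb E[G_OG_O^\top]$. Since $(G_Q,G_K,G_V)=(G_1,G_2^\top,G_3)$, part (c) with $i=1,3$ shows that the other three matrices are scalar, and part (b) gives their traces. As $\Lambda$ is homogeneous of degree four in each argument, $C/\sqrt{d_k}$ contributes the factor $d_k^{-2}$. This proves (4).

*The polynomials.* The pair $(p,q)$ equals $(c_1^2,c_2)$ for $X$, $(c_2^2,c_4)$ for $C$, and $(d^2,d)$ for an integer $d$. Each line of (4) contains $X$ once and $C$ once. Thus (9) writes each expectation as an explicit positive combination of four moments. By (5), with $n=Td_0$ and $s=T+d_0$, these are

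$$\begin{aligned}
m_{1,1,2,2}&=(n+8)(n+10)\,m_{2,2},\qquad& m_{2,2,2}&=(s+1)(n+8)\,m_{2,2}+8m_{2,3},\\
m_{1,1,4}&=(n+8)(n+10)\,m_4,& m_{2,4}&=(s+1)(n+8)\,m_4+8m_5 .
\end{aligned}$$

Their right-hand sides are given by (6) and

$$\begin{aligned}
m_4&=(s+3)m_3+2(n+4)m_2,\\
m_5&=(s+4)m_4+2(n+6)m_3+m_{2,2},\\
m_{2,3}&=(s+1)(n+6)m_3+6m_4 .
\end{aligned}$$

Every term of each expansion contains $d_k$ and $d_v$ to the first or second power. After the divisions in (4), the constants are therefore polynomials of the stated kind.

*The rates.* The matrices $X$ and $C$ are almost surely nonzero and have rank at most $T$. So the maximum in (10) lies in $[1/T,1]$ for any list containing either of them. The only other list in (4) is $(d_v,d_2)$, for which the maximum is $1/\min(d_v,d_2)$.

Since $\mathbb E[p(X)p(C)]=m_{1,1,2,2}=\Theta(d_0^6)$, inequality (10) shows that the target-free terms in the four lines of (4) have orders

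$$d_0^6d_v^2d_2^2,\qquad d_0^6d_v^2d_2^2,\qquad\frac{d_0^6d_v^2d_2^2}{\min(d_v,d_2)},\qquad d_0^6d_v^2 .$$

The target term is nonnegative and $O(d_vd_0^3)$, so it changes none of these orders. Divide the first three by $d_k$, $d_k$ and $d_v$, and use $d_vd_2/\min(d_v,d_2)=\Theta(d_v+d_2)$. This gives the stated rates. ∎

### D.2 Discussion

**Remark 2 (Agreement with the original constants).** The appendix of Deng et al. (2026b) expresses the constants through

$$\begin{aligned}
\beta_1&=d_2d_v\big[(d_2d_v+d_2+d_v+3)c_4+(d_2+d_v+1)c_2^2\big],\qquad&\mathsf A_1&=m_{1,1,4}+m_{2,4}+m_{2,2,2},\\
\beta_2&=d_2d_v\big[(d_2d_v+2)c_2^2+2(d_2+d_v+1)c_4\big],&\mathsf A_2&=m_{1,1,2,2}+2m_{2,4}.
\end{aligned}$$

In this notation, (9) reads

$$\begin{aligned}
\Lambda(X)&=c_2,&\Lambda(d_k,C,d_v,d_2)&=d_k(d_k+1)\beta_1+d_k\beta_2,\\
\Lambda(X,d_k)&=d_k(d_k+1)c_2+d_kc_1^2,&\Lambda(C,d_v,d_2)&=\beta_1,\\
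\mathbb E\Lambda(X,d_k,C)&=d_k(d_k+1)\mathsf A_1+d_k\mathsf A_2,\qquad&\Lambda(d_v,d_2)&=d_vd_2(d_v+d_2+1),
\end{aligned}$$

$$\mathbb E\Lambda(X,d_k,C,d_v)=d_kd_v\big[(d_kd_v+d_k+d_v+3)\mathsf A_1+(d_k+d_v+1)\mathsf A_2\big].$$

Substituting these into (4) gives exactly their expressions for $c_Q,c_K,c_V$ and $\bar\alpha_O$.
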